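# A SHORT PROOF OF FABIAN'S THEOREM ON STOCHASTIC APPROXIMATION FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Fabian (1969) studied a Kiefer–Wolfowitz procedure whose difference formula has growing order. He assumed that the function has a bounded Hessian, a gradient pointing strongly away from the minimizer $\theta$, and derivatives of analytic growth near $\theta$ (see 2.1). With errors of bounded variance, he proved that the approximation $X_n$ based on $t_n$ observations satisfies

$$E\|X_n-\theta\|^2=o(t_n^{-1}\log^3t_n).\tag{1}$$

This note gives a simpler, self-contained proof, for the same procedure and under the same assumptions. It rests on the identity $\sum|v_i|u_i^2=\frac12$ for the nodes $u_i$ and weights $v_i$ of the difference formula. One application of Taylor's theorem then bounds the bias, with a constant independent of the size of the design, and a direct induction gives (1).

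## 2. The result

The notation follows Fabian (1969). Norms on $R^k$ are Euclidean, superscripts indicate coordinates, $e_1,\dots,e_k$ is the standard basis, and $\delta_{ij}$ is Kronecker's delta. Formula (1) of 2.1 is cited elsewhere as (2.1.1), and so on.

**2.1. *Functions considered.*** For $f:R^k\to R$, write $H$ for the Hessian and $D_s$ for the vector with coordinates $\partial^sf/\partial(x^{(j)})^s$. We say that $f\in\mathcal C$ if, for some point $\theta$, some neighborhood $N$ of $\theta$ and some positive $K_0,K_2,K_3,r$, the derivatives below exist and satisfy

$$D_1(\theta)=0,\qquad (x-\theta)'D_1(x)\ge K_0\|x-\theta\|^2,\qquad \|H(x)\|\le K_3\qquad(x\in R^k),\tag{1}$$

$$\|D_s(x)\|\le K_2\,s!\,r^s\qquad(x\in N,\ s=1,2,\dots).\tag{2}$$

**2.2. *The approximating sequence.*** Fix $a>0$. For $n>e^e$ put

$$\psi_n=(\log\log n)^{1/4},\qquad a_n=\frac{a\psi_n}{n},\qquad s_n=\frac{\log n}{\log\log n},\qquad c_n=\psi_n^{-1}\Big(\frac n{s_n}\Big)^{-1/(2s_n+2)}.\tag{1}$$

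The finitely many earlier values of $a_n,s_n,c_n$ may be any positive numbers. With $m,u_i,v_i,n_i$ as in 2.3, define

$$M_n^{(j)}(x)=c_n^{-1}\sum_{i=1}^m v_i\,[f(x+c_nu_ie_j)-f(x-c_nu_ie_j)].\tag{2}$$

Let $E\|X_1\|^2<\infty$ and $X_{n+1}=X_n-a_nY_n$. Writing $E_n$ for expectation given $X_1,\dots,X_n$, we assume

$$E_nY_n=M_n(X_n),\qquad E_n\|Y_n-M_n(X_n)\|^2\le 2k\sigma^2c_n^{-2}\sum_{i=1}^m v_i^2/n_i.\tag{3}$$

**2.3. *The choice of design.*** Fix a positive integer $K$. At stage $n$ let $m=\lceil s_n/2\rceil$ and, for $i=1,\dots,m$,

$$u_i=\cos\frac{(m-i)\pi}{2m-1},\qquad \xi_i=\frac{1-\frac12\delta_{im}}{[2m(m-1)+\frac12]\,u_i^2},\qquad n_i=\lceil Km\xi_i\rceil.\tag{1}$$

The $u_i$ are distinct and positive, so the weights $v_i$ are determined by the Vandermonde system

$$\sum_{i=1}^m v_iu_i^{2j-1}=\tfrac12\delta_{1j},\qquad j=1,\dots,m.\tag{2}$$

A stage uses $2k\sum_i n_i$ observations, and $t_n$ is the total up to stage $n$. It makes no difference below whether stage $n$ itself is counted.

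**2.4. Theorem** (Fabian (1969), Theorem 2.6). *Let $f\in\mathcal C$, and let $X_n$ and $t_n$ be as in 2.2 and 2.3. Then*

$$E\|X_n-\theta\|^2=o(t_n^{-1}\log^3t_n).$$

The proof gives the explicit bound $O(\psi_n^{-5}t_n^{-1}\log^3t_n)$.

**2.5. *Remark.*** The only earlier proof known to me is Fabian's. I keep his plan of estimating the bias near $\theta$ and away from it, and then solving a recursion for the mean square error. His proof imports the bias representation and Chung's lemma from Fabian (1967, Lemmas 3.1 and 4.2), and the optimal design theorem from Fabian (1968, Theorem 5.1). None of these is assumed here. The facts needed about the weights, whose explicit form is due to Fabian, are derived in a few lines in 3.1. The rest of the argument is simplified in three ways.

(i) Fabian expands the gradient, and so has to estimate $\sum|v_i|u_i$, which is unbounded in $m$. This leads to the side condition $c_n^2s_n\to0$. Expanding $f$ itself brings in only $\sum|v_i|u_i^2=\frac12$. The two bias bounds become cases of one inequality, and the side condition disappears.

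(ii) The identity $(\log n)^{s_n}=n$ replaces his auxiliary rate functions $h$ and $q$, the estimates of their growth, and the final computation with iterated logarithms.

(iii) One contraction inequality replaces the separate estimates of $x'M_n(x)$ and $\|M_n(x)\|^2$. The resulting recursion is solved in one line.

**2.6. *Remark.*** The individual devices are familiar. The weight formula is an analogue of the interpolation formula of Riesz (1914). Bounding the bias by a Taylor remainder times an absolute moment is usual for the randomized kernel methods of Polyak and Tsybakov (1990); see Bach and Perchet (2016) and Akhavan, Pontil and Tsybakov (2020). Bach and Perchet also consider an order logarithmic in the sample size. These papers treat other procedures and do not contain Theorem 2.4.

Splitting a step into a deterministic map and a centered error follows Dvoretzky (1956). Bias bounds with a relative and an absolute part appear, for example, in Ajalloeian and Stich (2020). The closing induction is the standard elementary treatment of recursions like those of Chung (1954).

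**2.7. *Remark.*** Removing the side condition permits other choices of the constants. If (2.2.1) is changed to $s_n=\log n$ and $c_n=\psi_n^{-1}$, with all other assumptions kept, the same proof gives

$$E\|X_n-\theta\|^2=O\big(t_n^{-1}\log^2t_n\,(\log\log t_n)^{3/4}\big)\tag{1}$$

for the modified procedure. This is checked in 3.4 and is not needed for the theorem.

## 3. Proof

Translate so that $\theta=0$. The letter $C$ denotes constants independent of $n$ and $x$, not always the same.

**3.1. *Preliminaries.*** Write $L=\log n$ and $s=s_n=L\psi_n^{-4}$. Since $n=L^s$ and $\log(sL)=o(s)$,

$$c_n^{-2}=\psi_n^2L\,(sL)^{-1/(s+1)}\sim\psi_n^2L.$$

In particular $r^2c_n^2\le 1/L$ for large $n$. As $s/2\le m<s/2+1$, it follows that

$$c_n\to0,\qquad (rc_n)^{2m}\le n^{-1/2},\qquad a_nc_n^{-2}m\le C\beta_n\tag{1}$$

for large $n$, where $\beta_n=n^{-1}\psi_n^{-1}\log^2n$. Note that $n\beta_n$ is eventually increasing and tends to infinity.

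We turn to the design. Equations (2.3.2) say that

$$\sum_i v_i\,[P(u_i)-P(-u_i)]=P'(0)\quad\text{for every polynomial $P$ of degree at most }2m.\tag{2}$$

Put $d=2m-1$, and let $T$ be the odd Chebyshev polynomial given by $T(\cos\varphi)=\cos d\varphi$. Then $|T(u_i)|=1$ and $|T'(0)|=d$. Also $T'(u_i)=0$ for $i<m$, while at $u_m=1$ we have $T=1$ and $T'=d^2$.

The even polynomial $\omega(u)=(1-u^2)T'(u)$ has degree $2m$ and vanishes at all $\pm u_i$. Chebyshev's equation $(1-u^2)T''=uT'-d^2T$ gives $\omega'=-uT'-d^2T$, so that

$$\omega'(u_i)=-(1+\delta_{im})\,d^2\,T(u_i).$$

Taking $P(u)=u\,\omega(u)/(u^2-u_i^2)$ in (2) yields $v_i\omega'(u_i)=-T'(0)u_i^{-2}$, that is,

$$v_iT(u_i)=T'(0)\,d^{-2}u_i^{-2}(1-\tfrac12\delta_{im}).\tag{3}$$

Thus $|v_i|=d^{-1}u_i^{-2}(1-\frac12\delta_{im})=d\xi_i/2$, and

$$\sum_i|v_i|u_i^2=\frac{m-\frac12}{d}=\frac12.\tag{4}$$

The numbers (3) all have the same sign. Hence (2) with $P=T$ gives $2\sum|v_i|=d$, or $\sum\xi_i=1$. Since $Km\xi_i\le n_i\le Km\xi_i+1$,

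$$\sum_i n_i\le(K+1)m,\qquad \sum_i\frac{v_i^2}{n_i}\le\frac{d^2}{4Km}\le m.\tag{5}$$

**3.2. *Properties of the $Y_n$.*** Let $2\le p\le2m+1$, and suppose that $|D_p^{(j)}|\le G\,p!$ within distance $c_n$ of $x$. On $[-1,1]$, the function $u\mapsto f(x+c_nue_j)$ differs from its Taylor polynomial of degree $p-1$ at $0$ by at most $Gc_n^p|u|^p\le Gc_n^pu^2$. Apply (3.1.2) to the polynomial and (3.1.4) to the remainder. This gives

$$|M_n^{(j)}(x)-D_1^{(j)}(x)|\le Gc_n^{p-1}.\tag{1}$$

Fix $\epsilon>0$ so that $N$ contains the ball of radius $2\epsilon$ about $0$. Let $n$ be so large that $c_n<\epsilon$ and (3.1.1) holds.

If $\|x\|<\epsilon$, take $p=2m+1$. By (2.1.2), the bound in (1) is $K_2r(rc_n)^{2m}\le K_2rn^{-1/2}$.

If $\|x\|\ge\epsilon$, take $p=2$. By (2.1.1), the bound is $K_3c_n/2\le K_3c_n\|x\|/(2\epsilon)$.

So for large $n$ and all $x$,

$$\|M_n(x)-D_1(x)\|\le Cc_n\|x\|+Cn^{-1/2}.\tag{2}$$

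For the variance, (2.2.3), (3.1.5) and (3.1.1) give, for large $n$,

$$a_n^2E\|Y_n-M_n(X_n)\|^2\le Ca_n\beta_n.\tag{3}$$

**3.3. *Completion of the proof.*** Since $D_1(0)=0$ and $H$ is bounded, $\|D_1(x)\|\le C\|x\|$. By (3.2.1) with $p=2$, every $M_n$ therefore grows at most linearly. Together with (2.2.3), this shows that $b_n=E\|X_n\|^2$ is finite for every $n$.

By (2.1.1),

$$\|x-a_nD_1(x)\|\le(1-2K_0a_n+Ca_n^2)^{1/2}\|x\|\le(1-K_0a_n+Ca_n^2)\|x\|.$$

Put $\lambda_n=K_0a_n/2$, so that $2/n\le\lambda_n\le1$ for large $n$. Because $a_n\to0$ and $c_n\to0$, the last display and (3.2.2) give, for large $n$ and all $x$,

$$\|x-a_nM_n(x)\|\le(1-\lambda_n)\|x\|+\lambda_n\,Cn^{-1/2}.$$

By convexity, the square of the right side is at most $(1-\lambda_n)\|x\|^2+C\lambda_n/n$. The error $Y_n-M_n(X_n)$ is conditionally centered, hence orthogonal in $L^2$ to $X_n-a_nM_n(X_n)$. Using (3.2.3) and $1/n\le\beta_n$, we obtain a constant $B$ and an index $n^*$ such that

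$$b_{n+1}\le(1-\lambda_n)b_n+B\lambda_n\beta_n\qquad(n\ge n^*).\tag{1}$$

Enlarge $n^*$ so that from there on $2/n\le\lambda_n\le1$ and $n\beta_n$ increases. Choose $A\ge2B$ with $b_{n^*}\le A\beta_{n^*}$. If $n\ge n^*$ and $b_n\le A\beta_n$, then (1) gives

$$b_{n+1}\le(1-\tfrac12\lambda_n)A\beta_n\le\frac n{n+1}A\beta_n\le A\beta_{n+1}.$$

Hence $b_n=O(\beta_n)$.

Finally, $n\le t_n\le Cns_n$ for large $n$, by (3.1.5) and the eventual monotonicity of $s_n$. Therefore

$$t_nb_n\le Cns_n\beta_n=C\psi_n^{-5}\log^3n\le C\psi_n^{-5}\log^3t_n.$$

Since $\psi_n\to\infty$, Theorem 2.4 follows. ∎

**3.4. *Proof of Remark 2.7.*** With $s_n=\log n$ and $c_n=\psi_n^{-1}$, we eventually have $rc_n\le1/e$, and so $(rc_n)^{2m}\le1/n$. Thus (3.1.1) holds with $\beta_n=n^{-1}\psi_n^3\log n$, and $n\beta_n$ again increases to infinity. Nothing else about $s_n$ and $c_n$ was used in proving $b_n=O(\beta_n)$. Now $n\le t_n\le Cn\log n$ gives $t_nb_n\le C\psi_n^3\log^2n$, which implies (2.7.1). ∎
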